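\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathrsfs}
\usepackage{enumitem}
\usepackage{times}
\usepackage{parskip}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem*{restmain}{Theorem \ref{thm:main}}
\newtheorem*{restiso}{Theorem \ref{thm:iso}}
\newtheorem*{restgamma}{Theorem \ref{thm:gamma}}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\bbX}{\mathbb{X}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bfB}{\mathbf{B}}
\newcommand{\bfU}{\mathbf{U}}
\newcommand{\bfH}{\mathbf{H}}
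\newcommand{\clA}{\mathcal{A}}
\newcommand{\clH}{\mathcal{H}}
\newcommand{\clP}{\mathcal{P}}
\newcommand{\clX}{\mathcal{X}}
\newcommand{\srF}{\mathscr{F}}
\newcommand{\frn}{\mathfrak{n}}
\newcommand{\frd}{\mathfrak{d}}
\newcommand{\hE}{\widehat{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\Def}{Def}

\begin{document}
\title{\Large PERIMETER, THE FLAT NORM, AND AN ASYMPTOTIC\\ ISOPERIMETRIC INEQUALITY FOR RANDOM COVERS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Place balls of radius $\delta$ at random points of a bounded open set $E\subset\bbR^n$, $n\ge2$.
How likely can it be that they cover $E$?
And which sets are the easiest to cover?
We prove an upper bound that needs no regularity of $E$ and is uniform in $E$.
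For a Poisson sample with many points per ball, the covering probability is at most $\exp(-(1-o(1))(a\srF+b|E|))$, where $\srF$ is a \emph{multiscale flat norm} of the boundary of a small neighborhood of $E$.
The coefficients $a$ and $b$ are explicit and sharp.

We deduce that, among bounded open sets of volume one, the ball is asymptotically the easiest to cover with $N$ uniform samples.
As $N\to\infty$, no set exceeds its covering probability by more than $o(1)$, uniformly in $\delta$.
At the critical radius, only sets close to a ball in measure do as well.

We also show that, at the critical radius, minus the logarithm of the Poisson covering probability $\Gamma$-converges to a multiple of De Giorgi's perimeter, plus an area term when $n=2$.
Flat norm minimizers then arise as limits of the best compromises between being close to a given set and being easy to cover.

\medskip
\noindent {\bfseries keywords:} Random covers, isoperimetric inequality, sets of finite perimeter, flat norm.
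\end{abstract}

\clearpage

\section{Introduction}

We study how large the probability
\begin{align}\label{eq:prob}
P(\bfB(\bbX,\delta)\supset E)
\end{align}
can be, where $E$ is a bounded open subset of $\bbR^n$ with $n\ge2$, $\bbX$ is a uniform random sample of $E$, and $\bfB(\bbX,\delta)$ is the closed $\delta$-neighborhood of $\bbX$.
Alvarado, Krishnamoorthy, and Vixie~\cite{AKV} asked how the geometry of $E$ controls this probability when $E$ is not assumed to be nice.
They proved lower bounds when $E^c$ has positive reach.
For rough planar sets they proposed to replace $E$ by a minimizer of the multiscale flat norm, because these minimizers have positive reach.
Is the flat norm only a convenient way to smooth $E$, or does the covering probability itself depend on it?

We show that the flat norm limits the covering probability of \emph{every} bounded open set.
It is simplest to begin with a Poisson sample of intensity $t$ in $E$.
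We write $e^{-J(E)}$ for the probability~(\ref{eq:prob}) in this case.
Let $\omega$ and $\kappa$ be the volumes of the unit balls of $\bbR^n$ and $\bbR^{n-1}$, and put
\begin{align}\label{eq:ab}
L=t\delta^n,\qquad
a=\frac{\kappa^n}{4^{n-1}}\Big(\frac L\delta\Big)^{n-1}e^{-\omega L/2},\qquad
b=\frac{\omega\kappa^n}{2^n}\Big(\frac L\delta\Big)^{n}e^{-\omega L}.
\end{align}
For large $L$, one may think of $a$ as the number of holes per unit area along the boundary of a half-space, and of $b$ as the number of holes per unit volume far from the boundary.
We write $E^r=\bfB(E,r)$.
The multiscale flat norm of the boundary of a set $A$ is $\srF_\lambda(\partial A)=\inf_\Sigma\{\Per(\Sigma)+\lambda|\Sigma\Delta A|\}$.

Here is the main estimate, with the number it has in the body of the paper.

\begin{restmain}
For $n\ge2$ and $\eta\in(0,1)$ there are constants $K$ and $L_0$, depending only on $n$ and $\eta$, with the following property.
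If $L\ge L_0$, $K\delta\le r\le L\delta$, and $\lambda=e^{-\eta L}/\delta$, then every bounded open $E\subset\bbR^n$ satisfies
\[
J(E)\ \ge\ (1-\eta)\big(a\,\srF_\lambda(\partial E^r)+b\,|E|\big).
\]
\end{restmain}

We say that $\delta=\delta(t)$ has the \emph{critical scaling} if $L\to\infty$ and $a\to\alpha\in(0,\infty)$ as $t\to\infty$.
In that case $b\to\beta$, where $\beta=\pi\alpha^2$ for $n=2$ and $\beta=0$ for $n\ge3$.
Penrose~\cite{Pe} proved that then $J(E)\to\alpha\Per(E)+\beta|E|$ for each fixed set $E$ with $C^2$ boundary.
So Theorem~\ref{thm:main} is asymptotically an equality for smooth sets.
The reverse inequality cannot hold for all sets, since adding a tiny distant ball to $E$ makes $J(E)$ as large as we please.

Because the estimate is uniform in $E$, we can optimize over $E$.
Let $q_N(E,\delta)$ be the probability that the $\delta$-balls around $N$ i.i.d.~uniform points of $E$ \emph{fail} to cover $E$.
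Let $E_*$ be the open ball of volume one centered at the origin, and for $|E|=1$ let $\clA(E)=\min_x|E\Delta(x+E_*)|$.

\begin{restiso}
Let $n\ge2$, let $E$ range over the bounded open subsets of $\bbR^n$ of volume one, and let $N\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item For each fixed $A>0$, we have $q_N(E,\delta)\ge(1-o(1))\,q_N(E_*,\delta)$, uniformly in $E$ and in $\delta$ with $N\delta^n\le A\log N$.
\item We have $q_N(E,\delta)\ge q_N(E_*,\delta)-o(1)$, uniformly in $E$ and in all $\delta>0$.
\item In the critical scaling with $t=N$, for a constant $c=c(n)>0$ and uniformly in $E$,
\[
1-q_N(E,\delta)\le e^{-c\alpha\clA(E)^2}\big(1-q_N(E_*,\delta)\big)+o(1).
\]
\end{enumerate}
\end{restiso}

Part (ii) says that the Hausdorff distance between a set and its sample is, asymptotically, stochastically smallest for the ball.
There is no exact inequality behind this statement.
The ball is not optimal for $N=2$, and spherical shells beat it by an exponential factor when $\delta$ is small and fixed and $N\to\infty$ (Example~\ref{ex:fail}).

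The next result extends the upper bound on the covering probability in Penrose's theorem to all bounded open sets, which may moreover vary with $t$.

\begin{restgamma}
Assume the critical scaling, and let $E\subset\bbR^n$ be bounded and measurable.
If $E_t$ are bounded open sets with $|E_t\Delta E|\to0$, then
\[
\liminf_{t\to\infty}J(E_t)\ \ge\ \alpha\Per(E)+\beta|E|.
\]
For a suitable choice of the sets $E_t$, $J(E_t)$ converges to the right-hand side.
\end{restgamma}

In particular, a set of infinite perimeter is covered with probability tending to zero at the critical radius.
In Theorem~\ref{thm:flat} we return to the question about the flat norm.
We look for a sampling region that is easy to cover and approximates a given set $E$.
In the critical scaling, with the volume term $b|\cdot|$ subtracted from $J$, the best compromises accumulate at flat norm minimizers of $\partial E$.
For $n\ge3$ this statement concerns small neighborhoods of the sampling regions.

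The difficulty in these results is that $E$ may have structure at every scale.
A point $p$ is uncovered with probability $\exp(-t|E\cap\bfB(p,\delta)|)$.
So a point at the bottom of a dent is much safer than a point on a flat boundary, and even features of size $\delta/L$ matter.
We have to show that no pattern of dents, fins, or pores improves on a flat boundary.
We look at $E$ along parallel lines coming from outside, and consider the first points of $E$ that they meet.
An antisymmetry shows that on average these points see at most half a ball of $E$.
If none of them sees much less, a rigidity argument shows that the picture is close to a half-space near most of them.
There we can count holes with the exact constant, and Jensen's inequality does the rest.

\subsection{Related work}

Hall~\cite{Ha} and Janson~\cite{Ja} found the limiting covering probability when the centers may also fall outside $E$.
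The coefficient $b$ is theirs.
The closest earlier work is that of Penrose~\cite{Pe}, who found the boundary coefficient $a$ and proved limit laws for $C^2$ domains, polygons, and three-dimensional polyhedra.
These results have been extended to variable radii by Penrose and Higgs~\cite{PH} and to manifolds with boundary by Penrose and Yang~\cite{PY}.
In all of these limit laws the set is fixed and regular, so that it is nearly flat at scale $\delta$ by assumption.
Reznikov and Saff~\cite{RS} give bounds of the right order for the covering radius in metric spaces, under assumptions on the measures of balls.
The bounds in~\cite{AKV} go in the direction opposite to ours.
We are not aware of an earlier sharp bound that is uniform over all sets.

Several of our tools have earlier sources.
Detecting holes through uncovered intersections of spheres goes back at least to Gilbert~\cite{Gi}, and is used in~\cite{Ja}.
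The quantity $H_u$ in Lemma~\ref{lem:curv} is a nonlocal mean curvature in the sense of Maz\'on, Rossi, and Toledo~\cite{MRT}.
Antisymmetry plays a similar role in the nonlocal calibrations of Cabr\'e~\cite{Ca} and Pagliari~\cite{Pa}.
The idea of comparing a set with its translates, deducing monotonicity in every direction, and concluding that the set is nearly a half-space is due to Savin and Valdinoci~\cite{SV} and Cinti, Serra, and Valdinoci~\cite{CSV}.
Lemmas~\ref{lem:curv} and~\ref{lem:half} adapt it to measurable subgraphs whose curvature is small only on average.

Nonlocal perimeters are known to $\Gamma$-converge to the classical perimeter~\cite{ADM,BP}.
Those energies are integrals of pair interactions.
The functional $J$ is not of this form, since it depends exponentially on the local volumes and also on how uncovered points group into holes.

\section{Background}

Throughout, $n\ge2$.
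We write $\bfU(x,r)$ and $\bfB(x,r)$ for open and closed balls, $\bfB_r=\bfB(0,r)$, and $\bfH(p,\nu)=\{z:(z-p)\cdot\nu<0\}$ for a unit vector $\nu$.
We use $|\cdot|$ for Lebesgue measure in the appropriate dimension, and $d\theta$ for surface measure on $\bbS^{n-1}$ and on its powers.

\subsection{Poisson covers}

\begin{definition}
Let $\clP$ be a Poisson process of intensity $t$ in $\bbR^n$.
The {\bfseries covering exponent} of a bounded open set $E$ is
\[
J(E)=J_{t,\delta}(E)=-\log P\big(\bfB(\clP\cap E,\delta)\supset E\big)\in[0,\infty).
\]
\end{definition}

In the critical scaling we have $\omega L/2=(n-1)\log(L/\delta)+O(1)$.
It follows that $L\asymp\log t$, that $b\to\beta$, and that $e^{-\eta L}/\delta\to\infty$ whenever $\eta<\omega/(2n-2)$.
We will use the following theorem of Penrose.

\smallskip
\noindent\cite[{\bfseries Theorem 3.1}]{Pe}.
If $E$ is a bounded open set with $C^2$ boundary, then in the critical scaling
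\begin{align}\label{eq:penrose}
J(E)\to\alpha\Per(E)+\beta|E|.
\end{align}
Penrose writes the scaling as $\omega L/2-(1-\frac1n)\log t-(n-2+\frac1n)\log\log t\to\zeta$.
This corresponds to $\alpha=c_{n,1}e^{-\zeta}$, where his constant $c_{n,1}$ equals $\kappa^n4^{1-n}\big(\frac{2n-2}{n\omega}\big)^{n-2+1/n}$.

To pass to samples of fixed size $N$, put $t_\pm=(N\pm N^{2/3})/|E|$.
Adding points can only help to cover $E$.
Hence the Chernoff bound for Poisson variables gives, with an absolute constant $c>0$,
\begin{align}\label{eq:depoisson}
e^{-J_{t_-,\delta}(E)}-e^{-cN^{1/3}}\ \le\ 1-q_N(E,\delta)\ \le\ e^{-J_{t_+,\delta}(E)}+e^{-cN^{1/3}}.
\end{align}
If $L=O(\log N)$, then replacing $t=N/|E|$ by $t_\pm$ changes $a$ and $b$ by factors $1+o(1)$.

\subsection{Perimeter and the flat norm}

The perimeter $\Per(\Sigma)$ of a measurable set is the total variation of $1_\Sigma$.
We use the following standard facts~\cite{Ma}.
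Perimeter is lower semicontinuous under $L^1_{\rm loc}$ convergence, and sequences of sets with bounded perimeters are precompact in $L^1_{\rm loc}$.
A set of finite volume and perimeter can be approximated, both in $L^1$ and in perimeter, by bounded open sets with smooth boundary.
For a Lipschitz function $w$ we have the coarea formula $\int|\nabla w|=\int\Per(\{w>s\})\,ds$.

\begin{definition}{\bf\cite{MV}}
For a bounded measurable set $A\subset\bbR^n$ and $\lambda>0$, the {\bfseries multiscale flat norm} of $\partial A$ is
\[
\srF_\lambda(\partial A)=\inf\{\Per(\Sigma)+\lambda|\Sigma\Delta A|:\ \Sigma\subset\bbR^n\text{ measurable}\}.
\]
A set $\Sigma$ that attains the infimum is a {\bfseries flat norm minimizer}.
\end{definition}

Minimizers exist by the facts above.
We also need the quantitative isoperimetric inequality of Fusco, Maggi, and Pratelli.

\smallskip
\noindent\cite[{\bfseries Theorem 1.1}]{FMP}.
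For $0<|\Sigma|<\infty$, let $\clA(\Sigma)$ be the minimum of $|\Sigma\Delta B|/|\Sigma|$ over balls $B$ with $|B|=|\Sigma|$.
There is $c=c(n)>0$ such that
\begin{align}\label{eq:fmp}
\Per(\Sigma)\ge\Per(E_*)\,|\Sigma|^{(n-1)/n}\big(1+c\,\clA(\Sigma)^2\big).
\end{align}

\subsection{Corners of the uncovered region}

In this subsection $\delta=1$, so that $\clP$ has intensity $L$.

\begin{definition}
Let $F\subset\bbR^n$ be a Borel set.
A point $p$ is a {\bfseries corner} of $\clP\cap F$ if $\bfB(p,1)$ contains exactly $n$ points of $\clP\cap F$, and these have the form $p+\theta_1,\dots,p+\theta_n$ with linearly independent unit vectors $\theta_i$.
We call $\theta=(\theta_1,\dots,\theta_n)$ the {\bfseries directions} of the corner.
\end{definition}

The map $(p,\theta)\mapsto(p+\theta_1,\dots,p+\theta_n)$ has Jacobian $|\det\theta|$.
Write $\clP_p=(\clP\cap F)\setminus\bfB(p,1)$ and $D_p=\{\xi\in\bbS^{n-1}:p+\xi\in F\}$.
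For measurable $g\ge0$ symmetric in the $\theta_i$, the multivariate Mecke equation~\cite[Theorem 4.4]{LP} and the area formula give
\begin{align}\label{eq:mecke}
\bbE\sum_{\text{corners }p}g(p,\theta,\clP_p)
=\frac{L^n}{n!}\int_{\bbR^n}e^{-L|F\cap\bfB(p,1)|}\int_{D_p^{\,n}}\bbE\, g(p,\theta,\clP_p)\,|\det\theta|\,d\theta\,dp.
\end{align}
For $D\subset\bbS^{n-1}$ and a unit vector $\nu$, we put
\[
I(D,\nu)=\frac1{n!}\int_{D^n}|\det\theta|\;1\{-\nu\in\cone(\theta_1,\dots,\theta_n)\}\,d\theta.
\]

\begin{lemma}\label{lem:constants}
We have $I(\bbS^{n-1},\nu)=\omega\kappa^n2^{-n}$ and $I(\bbS^{n-1}\cap\bfH(0,\nu),\nu)=I_0:=\kappa^{n+1}4^{1-n}$.
\end{lemma}

\begin{proof}
We use the volume formula for zonoids~\cite[\S5.3]{Sc}.
For a finite measure $\mu$ with bounded support in $\bbR^m$, it says that $\frac1{m!}\int|\det(z_1,\dots,z_m)|\,d\mu^m$ is the volume of the convex body with support function $\xi\mapsto\frac12\int|\xi\cdot z|\,d\mu(z)$.

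For surface measure on $\bbS^{n-1}$ this body is a ball of radius $\kappa$.
For almost every $\theta$, exactly one of the $2^n$ cones $\cone(\pm\theta_1,\dots,\pm\theta_n)$ contains $-\nu$.
This gives the first value.

For the second, take $\nu=e_n$ and write $\theta_i=(\theta_i',-s_i)$ with $s_i>0$.
Up to a null set, $-\nu\in\cone(\theta)$ if and only if $-\theta_n'\in\cone(\theta_1',\dots,\theta_{n-1}')$.
In that case the cofactors of the last row of $\theta$ all have the same sign, so $|\det\theta|=\sum_is_i|\det(\theta_j')_{j\ne i}|$.
By symmetry the $n$ terms contribute equally.
In the term $i=n$, averaging over the signs of $\theta'_1,\dots,\theta'_{n-1}$ replaces the indicator by $2^{1-n}$, and $\int s_n\,d\theta_n=\kappa$.
The remaining integral, divided by $(n-1)!$, is the volume of a ball of radius $\kappa/2$ in $\bbR^{n-1}$.
The result is $2^{1-n}\cdot\kappa\cdot\kappa(\kappa/2)^{n-1}=I_0$.
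\end{proof}

\section{Flat Norm Bounds for Probabilistic Covers}\label{sec:main}

The statement of Theorem~\ref{thm:main} is invariant under dilations.
So we take $\delta=1$ throughout this section.
By Lemma~\ref{lem:constants},
\begin{align}\label{eq:abI}
a=\frac{I_0L^n}{\kappa L}\,e^{-\omega L/2}\qquad\text{and}\qquad b=I(\bbS^{n-1},\nu)\,L^ne^{-\omega L}.
\end{align}
We fix a nonempty bounded open set $E$.
No constant below depends on $E$.
For a point $p$ and an open set $O$ we write
\[
f(p)=|E\cap\bfB(p,1)|\qquad\text{and}\qquad \Pi(O)=P\big(\bfB(\clP\cap E,1)\not\supset E\cap O\big).
\]
Sets at distance greater than $2$ are covered independently, and a finite union of closed balls that covers $E$ also covers $\overline E$.
Since $-\log(1-x)\ge x$, we get
\begin{align}\label{eq:add}
J(E)\ge\sum_i\Pi(O_i)\qquad\text{and}\qquad J(E)\ge\sum_ie^{-Lf(p_i)}
\end{align}
whenever the open sets $O_i$, respectively the points $p_i\in\overline E$, have mutual distances greater than $2$.
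Our task is therefore to bound $\Pi$ from below on suitable cubes.

\begin{definition}
A {\bfseries subgraph} is a set $G_u=\{(x,s)\in\bbR^{n-1}\times\bbR:s<u(x)\}$, where $u:\bbR^{n-1}\to\bbR$ is a Borel function and the coordinates are orthonormal.
A Borel set $G$ is {\bfseries $(\gamma,R)$-flat at $p$} if for some unit vector $\nu$,
\[
|(G\Delta\bfH(p,\nu))\cap\bfB(p,R)|<\gamma.
\]
\end{definition}

The first lemma counts holes near points where a subgraph is flat.
The half-space may be tilted in any way with respect to the vertical direction.

\begin{lemma}\label{lem:holes}
For $\eta\in(0,1)$ there are $\gamma_0,c_0,L_1>0$, depending only on $n$ and $\eta$, such that the following hold for $L\ge L_1$ and every open set $O$ with $\diam O\le e^{c_0L}$.
\begin{enumerate}[label=(\roman*)]
\item $\Pi(O)\ge(1-\eta)\,b\,|E\cap O|$.
\item If a subgraph $G$ is $(\gamma_0,2)$-flat at every point of a Borel set $S\subset E\cap O$, then
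\[
\Pi(O)\ge(1-\eta)\,I_0L^n\int_Se^{-L|(E\cup G)\cap\bfB(p,1)|}\,dp.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
In case (i), let $F=\bbR^n$, $S=E\cap O$, and $\nu_p=e_n$ for all $p$.
In case (ii), let $F=E\cup G$, and for $p\in S$ let $\nu_p$ be the first vector in a fixed dense sequence that witnesses flatness at $p$.
Then $p\mapsto\nu_p$ is Borel.

For $\tau\in(0,1)$, let $\Theta_\tau(\nu)$ be the set of linearly independent $\theta\in(\bbS^{n-1})^n$ such that every unit vector $z$ with $z\cdot\nu\le\tau$ satisfies $\max_i\theta_i\cdot z\ge\tau$.
Call a corner $p$ of $\clP\cap F$ \emph{selected} if $p\in S$ and its directions lie in $\Theta_\tau(\nu_p)$.
If we move a selected corner slightly in a direction $z$ with $\theta_i\cdot z<0$ for all $i$, we obtain a point of $E\cap O$ that is not covered by $\clP\cap F$.
It is then not covered by $\clP\cap E$ either.
Thus $\Pi(O)$ is at least the probability that there is exactly one selected corner.
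By~(\ref{eq:mecke}),
\begin{align}\label{eq:one}
\Pi(O)\ge L^n\int_Se^{-L|F\cap\bfB(p,1)|}\ \frac1{n!}\int_{D_p^{\,n}\cap\Theta_\tau(\nu_p)}\psi(p,\theta)\,|\det\theta|\,d\theta\,dp,
\end{align}
where $\psi(p,\theta)$ is the probability that $\clP_p\cup\{p+\theta_1,\dots,p+\theta_n\}$ has no selected corner other than $p$.

\textbf{Step 1. The integral over directions.}
Suppose that $\theta$ is linearly independent and $-\nu=\sum m_i\theta_i$ with all $m_i>0$.
If $z\cdot\nu\le0$ and $\theta_i\cdot z\le0$ for all $i$, then all $\theta_i\cdot z$ vanish, so $z=0$.
By compactness, $\theta\in\Theta_\tau(\nu)$ for all small $\tau$.
We may therefore fix $\tau$ so that restricting to $\Theta_\tau(\nu)$ removes at most a fraction $\eta/4$ of either integral in Lemma~\ref{lem:constants}.

In case (ii) we also need $D_p$ to contain most of the hemisphere in $\bfH(0,\nu_p)$.
Put $\sigma=\gamma_0^{1/3}<1$.
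Let $D'$ be the set of unit vectors $\xi\notin D_p$ with $\xi\cdot\nu_p<-\sigma$ and $|\xi\cdot e_n|>\sigma$.
Since $G$ is a subgraph, the segments $p+\xi+[0,\sigma]e_n$ with $\xi\in D'$ lie in $(\bfH(p,\nu_p)\setminus G)\cap\bfB(p,2)$.
The projection of $D'$ to $\bbR^{n-1}$ has measure at least $\sigma\clH^{n-1}(D')/2$.
Hence $\sigma^2\clH^{n-1}(D')/2\le\gamma_0$, and $D_p$ misses a part of the hemisphere of area at most $C(n)\gamma_0^{1/3}$.
For small $\gamma_0$ this costs at most another fraction $\eta/4$.

\textbf{Step 2. Nearby corners.}
Fix $\rho\in(0,\tau)$ with $\pi(2+\kappa)\rho/\omega\le2\tau$, and require $\gamma_0\le\rho$.
If $p,q\in S$ and $|p-q|<\rho$, then $|\nu_p-\nu_q|\le2\tau$.
This is trivial in case (i).
In case (ii) it follows from
\[
\frac\omega\pi|\nu_p-\nu_q|\le|(\bfH(p,\nu_p)\Delta\bfH(p,\nu_q))\cap\bfB(p,1)|\le2\gamma_0+\kappa\rho.
\]
Now suppose that such points $p\ne q$ are both selected corners, and let $z=(q-p)/|q-p|$.
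From $|q-p-\theta_i|\ge1$ we get $\theta_i\cdot z\le|q-p|/2<\tau$ for all $i$, and so $z\cdot\nu_p>\tau$.
In the same way $-z\cdot\nu_q>\tau$.
This contradicts $|\nu_p-\nu_q|\le2\tau$.

\textbf{Step 3. Distant corners.}
The volume of $(\bfH(q,\nu)\cap\bfB(q,1))\setminus\bfB(p,1)$ is positive for $q\ne p$, because $\bfB(p,1)$ contains no pair of antipodal points of $\partial\bfB(q,1)$.
By compactness, it is at least some $3c_1>0$ whenever $|q-p|\ge\rho$.
Require $\gamma_0\le c_1$, and fix $r_0\in(0,1)$ with $|\bfB_1\setminus\bfB_{1-r_0}|\le c_1$.

Take a maximal $r_0$-separated subset $\{q_j\}$ of $S\setminus\bfU(p,\rho)$.
Each set $(F\cap\bfU(q_j,1-r_0))\setminus\bfB(p,1)$ has volume at least $c_1$.
If there is a selected corner outside $\bfU(p,\rho)$, then one of these sets contains no point of $\clP$.
Together with Step 2, this gives
\[
1-\psi(p,\theta)\le C(n,\eta)\,(1+\diam O)^ne^{-c_1L}.
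\]
With $c_0=c_1/(2n)$, the right-hand side is at most $\eta/2$ for large $L$.
The lemma now follows from~(\ref{eq:one}), Step 1, and~(\ref{eq:abI}).
\end{proof}

To apply Lemma~\ref{lem:holes} to an arbitrary set, we need a source of flat points.
We use the fact that a half-space through the origin and its complement are both closed under addition.
For a Borel set $G$ and a point $p$, put $\chi(y)=1_G(p+y)$ and
\[
\Def_R(G,p)=\Big||G\cap\bfB(p,1)|-\frac\omega2\Big|+\big|\{(y,z)\in\bfB_1\times\bfB_R:\ \chi(y)=\chi(z)\ne\chi(y+z)\}\big|.
\]

\begin{lemma}\label{lem:half}
For every integer $R\ge2$ and every $\gamma>0$ there is $\gamma'=\gamma'(n,R,\gamma)>0$ such that $\Def_R(G,p)\le\gamma'$ implies that $G$ is $(\gamma,R)$-flat at $p$.
\end{lemma}

\begin{proof}
Let $\chi_j=1_{G_j}$ with $\Def_R(G_j,0)\to0$.
It suffices to find a subsequence that converges in $L^1(\bfB_R)$ to the indicator of some $\bfH(0,\nu)$.

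Let $m_j(z)$ be the measure of the set of $y\in\bfB_1$ with $\chi_j(y)=\chi_j(z)\ne\chi_j(y+z)$.
Outside this set, $\chi_j(y+z)-\chi_j(y)$ is nonnegative if $\chi_j(z)=1$ and nonpositive if $\chi_j(z)=0$.
Therefore
\[
\int_{\bfB_1}|\chi_j(y+z)-\chi_j(y)|\,dy\le\Big|\int_{\bfB_1}(\chi_j(y+z)-\chi_j(y))\,dy\Big|+2m_j(z)\le C|z|+2m_j(z).
\]
For a smooth mollifier $\varphi_r$ supported in $\bfB_r$, $r<1$, this gives $\limsup_j\|\chi_j*\varphi_r-\chi_j\|_{L^1(\bfB_1)}\le Cr$.
For fixed $r$ the functions $\chi_j*\varphi_r$ are uniformly bounded and uniformly Lipschitz.
Hence a subsequence of $\chi_j$ converges in $L^1(\bfB_1)$ to an indicator $\chi$ with integral $\omega/2$.
For almost every $z\in\bfB_1$, the function $\chi(\cdot+z)-\chi$ is either a.e.~nonnegative or a.e.~nonpositive on $\bfB_{1-|z|}$.

For nonnegative $\varphi\in C_c^\infty(\bfU(0,1))$, put $g_\varphi=-\int\chi\nabla\varphi$.
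Then $\int\varphi\,(\chi(\cdot+z)-\chi)=z\cdot g_\varphi+o(|z|)$.
Given a unit vector $\xi$, let $z\to0$ with $z/|z|\to\xi$ through points at which the same alternative holds.
We find that $\xi\cdot g_\varphi\ge0$ for all $\varphi$, or that $\xi\cdot g_\varphi\le0$ for all $\varphi$.
So no hyperplane through the origin strictly separates two of the vectors $g_\varphi$, and they all lie on one ray $\{-s\nu:s\ge0\}$.
This means that $\chi$ is a nonincreasing function of $y\cdot\nu$.
Since its integral is $\omega/2$, it is the indicator of $\bfH=\bfH(0,\nu)$ on $\bfB_1$.

Finally, suppose that $\chi_j\to1_\bfH$ in $L^1(\bfB_i)$ for an integer $1\le i<R$.
The functions $w_j=(\chi_j1_{\bfB_1})*(\chi_j1_{\bfB_i})$ converge uniformly to a function that is positive on $\bfH\cap\bfU(0,i+1)$.
Also $\int(1-\chi_j)w_j\le\Def_R(G_j,0)\to0$.
Thus $\chi_j\to1$ in $L^1(\bfH\cap\bfB_{i+1})$.
The same argument for $1-\chi_j$ shows that $\chi_j\to0$ in $L^1(\bfB_{i+1}\setminus\bfH)$.
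Induction on $i$ finishes the proof.
\end{proof}

We will control $\Def_R$ by the {\bfseries nonlocal curvature} of a subgraph, which is
\[
H_u(x)=\frac\omega2-|G_u\cap\bfB((x,u(x)),1)|.
\]

\begin{lemma}\label{lem:curv}
Let $u,v:\bbR^{n-1}\to\bbR$ be Borel functions, let $\Omega\subset\bbR^{n-1}$ be a bounded Borel set, and let $\partial_1\Omega=\{x\in\Omega:\dist(x,\Omega^c)\le1\}$.
For $p=(x,u(x))$ put
\[
W(x)=\begin{cases}|(G_u\setminus G_v)\cap\bfB(p,1)|&\text{if }p\in G_v,\\ |(G_v\setminus G_u)\cap\bfB(p,1)|&\text{if }p\notin G_v.\end{cases}
\]
Then
\[
\Big|\int_\Omega H_u\Big|\le\omega|\partial_1\Omega|\qquad\text{and}\qquad\int_\Omega W\le\int_\Omega|H_u-H_v|+\omega|\partial_1\Omega|.
\]
\end{lemma}

\begin{proof}
Let $h(x,y)=(1-|x-y|^2)_+^{1/2}$, so that $\int h(x,y)\,dy=\omega/2$.
Let $T_{xy}(s)$ be the point of $[-h(x,y),h(x,y)]$ nearest to $s$.
The function $T_{xy}=T_{yx}$ is odd and nondecreasing.
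The vertical line over $y$ meets $G_u\cap\bfB(p,1)$ in length $h(x,y)+T_{xy}(u(y)-u(x))$.
Hence
\[
H_u(x)=\int T_{xy}(u(x)-u(y))\,dy.
\]
The integrand is antisymmetric in $(x,y)$, so its integral over $\Omega\times\Omega$ vanishes.
On $\Omega\times\Omega^c$ it vanishes unless $x\in\partial_1\Omega$.
This proves the first inequality.

The function $\Phi(x,y)=T_{xy}(u(x)-u(y))-T_{xy}(v(x)-v(y))$ is also antisymmetric, and $|\Phi|\le2h$.
Let $A=\{u\ge v\}$ and $x\in A$, so that $p\notin G_v$.
The vertical line over $y$ misses $G_v\setminus G_u$ if $y\in A$.
If $y\notin A$, it meets $(G_v\setminus G_u)\cap\bfB(p,1)$ in length
\[
T_{xy}(v(y)-u(x))-T_{xy}(u(y)-u(x))\le\Phi(x,y).
\]
Therefore
\[
W(x)\le\int_{A^c}\Phi(x,y)\,dy=H_u(x)-H_v(x)-\int_A\Phi(x,y)\,dy\qquad\text{for }x\in A.
\]
In the same way,
\[
W(x)\le-\int_{A}\Phi(x,y)\,dy=H_v(x)-H_u(x)+\int_{A^c}\Phi(x,y)\,dy\qquad\text{for }x\notin A.
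\]
Integrate over $x\in\Omega$.
The integrals of $\Phi$ over $(A\cap\Omega)^2$ and $(A^c\cap\Omega)^2$ vanish, and the terms with $y\notin\Omega$ contribute at most $\omega|\partial_1\Omega|$.
\end{proof}

We next need a coarse version of $E$ that tells us where the outside is.
Fix an integer $k\ge4$, and put
\[
K=k\sqrt n,\qquad R=\lceil5K\rceil,\qquad\eps=L^{-2/3}.
\]

\begin{definition}\label{def:coarse}
Let $\hE$ be the union of the closed cubes of the grid $k\bbZ^n$ that meet $\overline E$, so that $E\subset\hE\subset E^K$.
The boundary $\partial\hE$ is a union of $(n-1)$-dimensional faces of grid cubes.
We call these the {\bfseries faces} of $\hE$ and denote their number by $\frn$.
A point $p\in\overline E$ is {\bfseries exceptional} if $f(p)<\omega/2-\eps$.
We fix a maximal $3$-separated set $\clX$ of exceptional points.
\end{definition}

\begin{lemma}\label{lem:crude}
We have $\frn\le C(n)\,e^{\omega L/2+2\kappa L/k}J(E)$ and $\#\clX\le e^{\omega L/2-L^{1/3}}J(E)$.
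\end{lemma}

\begin{proof}
The second bound is immediate from~(\ref{eq:add}).
Each face belongs to a grid cube that misses $\overline E$.
Let $z$ be the center of this cube and $p$ a point of $\overline E$ nearest to $z$.
Then $p$ is within $2K$ of the face, and it lies on the boundary of an open ball of radius at least $k/2$ that misses $E$.
Hence $f(p)\le\omega/2+2\kappa/k$.
We can choose a fraction $c(n)>0$ of the faces with mutual distances greater than $4K+2$.
Now apply~(\ref{eq:add}) to their points $p$.
\end{proof}

The bound on $\frn$ loses an exponential factor.
The next proposition removes this loss for the net flux of $\partial\hE$ through a cube.
For an open cube $Q$ of any orientation, let $Q^-=\{z\in Q:\dist(z,\partial Q)>2\}$.
Let $\frd(Q)$ be the number of faces within distance $R$ of $\partial Q$, plus the number of points of $\clX$ within distance $3$ of $Q$.
We write $\nu_{\hE}$ for the outer unit normal of $\hE$.

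\begin{proposition}\label{prop:cube}
Let $\eta\in(0,1/3)$, and let $c_0$ be as in Lemma~\ref{lem:holes}.
There are $C$ and $L_2$, depending only on $n,\eta,k$, such that the following holds for $L\ge L_2$.
If $Q$ is an open cube of side $M\ge10R$ and diameter at most $e^{c_0L}$, and $e$ is a unit vector parallel to an edge of $Q$, then
\[
(1-2\eta)\,a\int_{Q\cap\partial\hE}\nu_{\hE}\cdot e\,d\clH^{n-1}\ \le\ \Pi(Q^-)+CL^2a\,\frd(Q).
\]
\end{proposition}

\begin{proof}
In this proof, constants $C$ and terms $o(1)$ as $L\to\infty$ depend only on $n,\eta,k$.
Choose coordinates in which $Q=Q'\times(0,M)$ and $e=e_n$.
Let
\[
\Omega=\{x\in Q':(x,0)\in\hE,\ (x,M)\notin\hE\}.
\]
Let $Y\subset\bbR^{n-1}$ be the closed $2R$-neighborhood of the projections of the faces and points counted by $\frd(Q)$.
Then $|Y|\le C\frd(Q)$.

Every $x\in\partial\Omega$ is the projection of a point of $\partial\hE\cap\partial Q$.
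Indeed, if $x\in Q'$, then $(x,0)$ or $(x,M)$ is such a point.
If $x\in\partial Q'$, then the segment $\{x\}\times[0,M]\subset\partial Q$ joins $\hE$ to the closure of its complement.
So $Y$ contains $\bfB(\partial\Omega,R)$, and every $x\in\Omega\setminus Y$ has the following properties.
\begin{enumerate}[label=(P\arabic*)]
\item $\bfB(x,R)\subset\Omega$.
\item $\bfB((x,0),R)\subset\hE$, and $\bfB((x,M),R)$ misses $\hE$.
\item No exceptional point of $Q$ projects into $\bfB(x,R)$.
\end{enumerate}
By the divergence theorem, the integral in the statement is at most $|\Omega|+|Y|$.
If $|\Omega|\le L^2|Y|$ there is nothing more to prove.
So we assume that $|Y|<L^{-2}|\Omega|$, and it suffices to show that
\begin{align}\label{eq:goal}
\Pi(Q^-)\ge(1-\eta-o(1))\,a\,|\Omega|.
\end{align}

\textbf{Step 1. Layers of $E$.}
Let $E_x=\{s:(x,s)\in E\}$.
For $x\in\bbR^{n-1}$ and $0<d\le\eps$, define
\[
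u_d(x)=\min\{s\in[3,M]:|E_x\cap(s,M)|\le d\},\qquad p_d(x)=(x,u_d(x)).
\]
In words, we descend from height $M$ until we have crossed length $d$ of $E$, and we stop at height $3$ at the latest.
The function $u_d(x)$ is Borel in $(x,d)$.
Write $G_d=G_{u_d}$, $H_d=H_{u_d}$, and $G=G_\eps$.
Then $\{s<3\}\subset G\subset G_d$, and each vertical line meets $(E\setminus G_d)\cap\{s<M\}$ in length at most $d$.

Let $x\in\Omega\setminus Y$ and $p=p_d(x)$.
By (P2) we have $u_d(x)\le M-R$, so $\bfB(p,1)\subset\{s<M\}$.
Consequently
\begin{align}\label{eq:upper}
|(E\cup G)\cap\bfB(p,1)|\le\frac\omega2-H_d(x)+\kappa d.
\end{align}
We also have
\begin{align}\label{eq:lower}
\frac\omega2-(1+\kappa)\eps\ \le\ |G\cap\bfB(p,1)|\ \le\ |G_d\cap\bfB(p,1)|=\frac\omega2-H_d(x).
\end{align}
The first inequality is clear if $u_d(x)=3$.
If $u_d(x)>3$, then $p\in\overline E$ by the minimality of $u_d(x)$, and $p$ is not exceptional by (P3).
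So $|G\cap\bfB(p,1)|\ge f(p)-\kappa\eps\ge\omega/2-(1+\kappa)\eps$.

From~(\ref{eq:lower}), Lemma~\ref{lem:curv}, and $|H_d|\le\omega/2$, we get
\begin{align}\label{eq:mean}
H_d\le(1+\kappa)\eps\ \text{ on }\Omega\setminus Y,\qquad\int_{\Omega\setminus Y}H_d\ge-CL^{-2}|\Omega|.
\end{align}
Since $|H_d|=2(H_d)_+-H_d$, it follows that
\begin{align}\label{eq:L1}
\int_{\Omega\cup Y}|H_d|\le C\eps|\Omega|\qquad\text{for all }d\in(0,\eps].
\end{align}

\textbf{Step 2. The subgraph $G$ is flat at most points of each layer.}
Fix $d\in(0,\eps]$ and $z=(z',z_n)\in\bfB_R$.
The translate $G-z$ is the subgraph of $v(x)=u_\eps(x+z')-z_n$, and $H_v(x)=H_\eps(x+z')$.
Let $W_z$ be the function of Lemma~\ref{lem:curv} for the pair $u_d,v$.
Since $\Omega+z'\subset\Omega\cup Y$, that lemma and~(\ref{eq:L1}) give $\int_\Omega W_z\le C\eps|\Omega|$.

Let $x\in\Omega\setminus Y$, $p=p_d(x)$, and $\chi=1_G(p+\cdot)$.
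Suppose that $y\in\bfB_1$ satisfies $\chi(y)=\chi(z)\ne\chi(y+z)$.
If $\chi(z)=1$, then $p\in G_v$ and $p+y\in G_d\setminus G_v$.
If $\chi(z)=0$, then $p\notin G_v$ and $p+y$ lies in $G_v\setminus G_d$ or in $G_d\setminus G$.
By~(\ref{eq:lower}), the set of such $y$ has measure at most $W_z(x)+|H_d(x)|+C\eps$.
The first term of $\Def_R(G,p)$ is at most $|H_d(x)|+C\eps$, again by~(\ref{eq:lower}).
Integrating over $z$ and $x$, we obtain
\[
\int_{\Omega\setminus Y}\Def_R(G,p_d(x))\,dx\le C\eps|\Omega|.
\]
Let $\gamma=\min(\gamma_0,\omega/4)$, with $\gamma_0$ from Lemma~\ref{lem:holes}.
Let $\Omega_d$ be the set of $x\in\Omega\setminus Y$ such that $G$ is $(\gamma,R)$-flat at $p_d(x)$.
Lemma~\ref{lem:half} and Markov's inequality give
\begin{align}\label{eq:most}
|\Omega\setminus\Omega_d|\le C\eps|\Omega|.
\end{align}

\textbf{Step 3. If $x\in\Omega_d$, then $u_d(x)>3$.}
Suppose instead that $p=p_d(x)=(x,3)$.
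Flatness gives $|G\cap\bfB(p,R)|<|\bfB_R|/2+\gamma$.
Since $G\supset\{s<3\}$, the part of $G\cap\bfB(p,R)$ above height $3$ has volume less than $\omega/4$.

On the other hand, $(x,3K)\in\hE$ by (P2), so some $q\in\overline E$ lies within $K$ of $(x,3K)$.
This point is not exceptional, by (P1) and (P3).
The ball $\bfB(q,1)$ lies in $\bfB(p,R)\cap\{3<s<M\}$, and so $|G\cap\bfB(q,1)|\ge\omega/2-(1+\kappa)\eps$.
For large $L$ this is a contradiction.

\textbf{Step 4. Counting holes.}
Let $S$ be the set of points $(x,s)\in E$ with $x\in\Omega\setminus Y$ and $3<s<M$ at which $G$ is $(\gamma,R)$-flat.
By (P1) and (P2), $S\subset Q^-$.
For fixed $x$, the continuous monotone map $s\mapsto|E_x\cap(s,M)|$ carries length on $E_x\cap(3,M)$ to length on $(0,|E_x\cap(3,M)|)$.
On the part of this interval in $(0,\eps]$, its inverse is $d\mapsto u_d(x)$ almost everywhere.
By Step 3, the interval contains $d$ whenever $x\in\Omega_d$.
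Hence~(\ref{eq:upper}) gives
\begin{align}\label{eq:layers}
\int_Se^{-L|(E\cup G)\cap\bfB(p,1)|}\,dp\ \ge\ e^{-\omega L/2}\int_0^\eps e^{-\kappa Ld}\Big(\int_{\Omega_d}e^{LH_d(x)}\,dx\Big)\,\mathrm{d}d.
\end{align}
By~(\ref{eq:mean}) and~(\ref{eq:most}),
\[
\int_{\Omega_d}LH_d\ge-CL(L^{-2}+\eps^2)|\Omega|\ge-CL^{-1/3}|\Omega|.
\]
Using $e^y\ge1+y$, we see that the inner integral in~(\ref{eq:layers}) is at least $(1-o(1))|\Omega|$, uniformly in $d$.
Since $L\eps\to\infty$, the right-hand side of~(\ref{eq:layers}) is at least $(1-o(1))|\Omega|e^{-\omega L/2}/(\kappa L)$.
Lemma~\ref{lem:holes}(ii) and~(\ref{eq:abI}) now give~(\ref{eq:goal}).
\end{proof}

We now sum Proposition~\ref{prop:cube} over a random decomposition of $\bbR^n$ into cubes that are turned to follow $\partial\hE$.

\begin{theorem}\label{thm:main}
For $n\ge2$ and $\eta\in(0,1)$ there are constants $K$ and $L_0$, depending only on $n$ and $\eta$, with the following property.
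If $L\ge L_0$, $K\delta\le r\le L\delta$, and $\lambda=e^{-\eta L}/\delta$, then every bounded open $E\subset\bbR^n$ satisfies
\[
J(E)\ \ge\ (1-\eta)\big(a\,\srF_\lambda(\partial E^r)+b\,|E|\big).
\]
\end{theorem}

\begin{proof}
We keep $\delta=1$ and write $J=J(E)$.
Since $\srF_\lambda$ increases with $\lambda$, it suffices to prove the inequality for $\eta<1/3$ with the factor $1-3\eta$ in front.
Choose $k\ge4$ so large that $\mu=3\kappa/k$ satisfies $(2n+1)\mu<\min(\eta,c_0,\omega/2)$, and put $M=e^{\mu L}$.
From now on, constants and $o(1)$ terms depend only on $n$ and $\eta$.
Lemma~\ref{lem:crude} gives
\begin{align}\label{eq:errors}
L^2a\Big(\frac\frn M+\#\clX\Big)\le o(1)J\qquad\text{and}\qquad(\lambda a+b)M^{2n}\frn\le o(1)J.
\end{align}
The second bound follows from the first, because $b\le CLe^{-\omega L/2}a$.

\textbf{Step 1. A competitor for the flat norm.}
For a cube $Q$, let $V(Q)=\int_{Q\cap\partial\hE}\nu_{\hE}\,d\clH^{n-1}$.
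Let $Q_0$ be the open cube of side $M^2$ centered at the origin, and let $w=1_{\hE}*1_{Q_0}/|Q_0|$.
Then $|\nabla w(z)|=|V(z+Q_0)|/|Q_0|$ almost everywhere.
Take a grid of translates of $Q_0$ with a uniformly random shift, and call its cubes \emph{large}.
Then
\[
\int|\nabla w|=\bbE\sum_{Q\text{ large}}|V(Q)|.
\]
By the coarea formula, some level set $\Sigma=\{w>s\}$ with $0<s<1$ has $\Per(\Sigma)\le\int|\nabla w|$.
We have $\hE\subset E^r$, and both $\Sigma\Delta\hE$ and $E^r\setminus\hE$ lie within distance $\sqrt nM^2$ of $\partial\hE$.
So $|\Sigma\Delta E^r|\le CM^{2n}\frn$, and~(\ref{eq:errors}) gives
\begin{align}\label{eq:competitor}
a\,\srF_\lambda(\partial E^r)\le a\,\bbE\sum_{Q\text{ large}}|V(Q)|+o(1)J.
\end{align}

\textbf{Step 2. The decomposition.}
Call a large cube \emph{pure} if it misses $\partial\hE$, and \emph{mixed} otherwise.
For each mixed cube $Q$, choose a unit vector $e$ with $e\cdot V(Q)=|V(Q)|$.
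Take a grid of open cubes of side $M$ with one edge parallel to $e$, again with a uniformly random shift.
Call those of its cubes that are contained in $Q$ \emph{small}.

Call a face of $\hE$ \emph{lost} unless it lies inside a small cube, at distance greater than $R$ from the boundary of that cube.
A lost face is within $\sqrt nM$ of a wall of the large grid, or else within $R$ of a wall of the finer grid in its large cube.
Each of these events has probability at most $C/M$.
So the number $\ell$ of lost faces satisfies $\bbE\ell\le C\frn/M$.

A face counted by $\frd(Q)$ for a small cube $Q$ is lost.
Each face, and each point of $\clX$, is counted for at most $C$ small cubes.
The part of $\partial\hE$ outside the small cubes is contained in lost faces.
Summing Proposition~\ref{prop:cube} therefore gives
\begin{align}\label{eq:small}
\sum_{Q\text{ small}}\Pi(Q^-)\ge(1-2\eta)\,a\sum_{Q\text{ large}}|V(Q)|-CL^2a(\ell+\#\clX).
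\end{align}
The mixed cubes have total volume at most $CM^{2n}\frn$.
A given point lies within $2$ of a wall of the large grid with probability at most $C/M^2$.
For large $L$, Lemma~\ref{lem:holes}(i) applies to large cubes, and so
\begin{align}\label{eq:pure}
\bbE\sum_{Q\text{ pure}}\Pi(Q^-)\ge(1-\eta-o(1))\,b\,|E|-CbM^{2n}\frn.
\end{align}

\textbf{Step 3. Conclusion.}
The sets $Q^-$, with $Q$ small or pure, have mutual distances greater than $2$.
By~(\ref{eq:add}), the sum of $\Pi(Q^-)$ over all of them is at most $J$.
Take expectations and use~(\ref{eq:errors})--(\ref{eq:pure}).
We get
\[
(1+o(1))J\ge(1-2\eta)\,a\,\srF_\lambda(\partial E^r)+(1-\eta-o(1))\,b\,|E|,
\]
which proves the theorem.
\end{proof}

\section{Optimizing Over Sets}

We return to general $\delta$, and first ask which set of volume one is the easiest to cover.
The limit~(\ref{eq:penrose}) describes the ball at the critical radius.
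For larger radii we need the following first moment bound.

\begin{lemma}\label{lem:ball}
If $L\to\infty$ and $L\delta\to0$, then $1-e^{-J(E_*)}\le(1+o(1))\,a\Per(E_*)+b$.
\end{lemma}

\begin{proof}
Rescale to $\delta=1$, so that the ball becomes $E=\bfU(0,\varrho)$ with $L/\varrho\to0$.
Suppose that $E$ is not covered.
Let $p$ be a point nearest to the origin in the closed set $\{z:\dist(z,\clP\cap E)\ge1\}$.
Then $p\in E$.
A union bound over a sufficiently fine fixed net of $\bfB_2$ shows that $|p|\le2$ has probability at most $Ce^{-3\omega L/4}=o(a\Per(E))$.

Suppose that $|p|>2$, and let $p+\theta_1,\dots,p+\theta_j$ be the sample points at distance $1$ from $p$.
Almost surely the $\theta_i$ are linearly independent, by Sard's theorem for the map $(p,\theta)\mapsto(p+\theta_i)_{i\le j}$.
Lagrange multipliers give $p=-\sum m_i\theta_i$ with $m_i\ge0$, and so $\sum m_i\ge|p|>1$.
The Lagrangian $|z|^2-\sum m_i|z-p-\theta_i|^2$ then has negative definite Hessian.
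At a constrained minimum this Hessian is nonnegative on the orthogonal complement of the $\theta_i$.
Hence $j=n$, and $p$ is a corner with $-p/|p|\in\cone(\theta)$.

By~(\ref{eq:mecke}), the expected number of such corners is at most $L^n\int_Ee^{-Lf(p)}I(D_p,p/|p|)\,dp$.
Points at depth $s=\varrho-|p|>1$ contribute at most $b|E|$.
For $s\le1$ we have $D_p\subset\{\xi:\xi\cdot p/|p|<s\}$, so that $I(D_p,p/|p|)\le I_0+Cs$.
We also have $f(p)\ge g(s)-C/\varrho$, where $g(s)=|\bfB_1\cap\{z_n<s\}|$.
The function $g$ is increasing, with $g(0)=\omega/2$ and $g'(0)=\kappa$.
So these points contribute at most
\[
\Per(E)\,L^ne^{CL/\varrho}\int_0^1(I_0+Cs)e^{-Lg(s)}\,ds=(1+o(1))\,a\Per(E).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:iso}
Let $n\ge2$, let $E$ range over the bounded open subsets of $\bbR^n$ of volume one, and let $N\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item For each fixed $A>0$, we have $q_N(E,\delta)\ge(1-o(1))\,q_N(E_*,\delta)$, uniformly in $E$ and in $\delta$ with $N\delta^n\le A\log N$.
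\item We have $q_N(E,\delta)\ge q_N(E_*,\delta)-o(1)$, uniformly in $E$ and in all $\delta>0$.
\item In the critical scaling with $t=N$, for a constant $c=c(n)>0$ and uniformly in $E$,
\[
1-q_N(E,\delta)\le e^{-c\alpha\clA(E)^2}\big(1-q_N(E_*,\delta)\big)+o(1).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Write $P_*=\Per(E_*)$.
We first show that if $t\to\infty$, $L\to\infty$, and $L=O(\log t)$, then uniformly in $E$,
\begin{align}\label{eq:isoJ}
J(E)\ge(1-o(1))\big(a(P_*+c\,\clA(E)^2)+b\big).
\end{align}
For every sufficiently small $\eta$, the scale $\lambda=e^{-\eta L}(t/L)^{1/n}$ of Theorem~\ref{thm:main} tends to infinity.
It is therefore enough to show that $\srF_\lambda(\partial E^r)\ge P_*+c\,\clA(E)^2-o(1)$ as $\lambda\to\infty$.
Since $\clA(E)\le2$ and we may take $c\le1/4$, we can assume that $\srF_\lambda(\partial E^r)\le P_*+1$.

Let $\Sigma$ be a flat norm minimizer and $s=|\Sigma|$.
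Then $|E\setminus\Sigma|=o(1)$, so $s\ge1-o(1)$ and $|E\Delta\Sigma|=s-1+o(1)$.
By~(\ref{eq:fmp}), $s\le C(n)$ and
\[
\Per(\Sigma)\ge P_*+c(n)\big((s-1)_++\clA(\Sigma)^2\big)-o(1).
\]
The triangle inequality gives $\clA(E)\le|E\Delta\Sigma|+s\clA(\Sigma)+|s-1|$.
These estimates prove~(\ref{eq:isoJ}).

In the critical scaling, (\ref{eq:penrose}) and~(\ref{eq:depoisson}) give $1-q_N(E_*,\delta)\to e^{-\alpha P_*-\beta}$.
Together with~(\ref{eq:depoisson}) and~(\ref{eq:isoJ}), this proves (iii).

For (i), consider any sequence $(E_N,\delta_N)$ with $N\delta_N^n\le A\log N$, indexed by an infinite set of integers $N$.
It suffices to prove the inequality along a subsequence.
Let $\delta_N(\alpha)$ be the largest radius at which $a=\alpha$ for $t=N$.
This is a critical scaling.
After passing to a subsequence, we are in one of three cases.
\begin{itemize}
\item For every $\alpha$, eventually $\delta_N\le\delta_N(\alpha)$.
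By monotonicity in $\delta$ and (iii), we get $\liminf q_N(E_N,\delta_N)\ge1-e^{-\alpha P_*}$ for every $\alpha$.
So $q_N(E_N,\delta_N)\to1$.
\item $L\to\infty$ and $a\to\alpha\in(0,\infty)$.
Then (iii) applies, and $q_N(E_*,\delta_N)$ has a positive limit.
\item $L\to\infty$ and $a\to0$.
Then $b/a\le Ca^{1/(n-1)}\to0$, and $e^{-cN^{1/3}}=o(a)$ because $L\le A\log N$.
By~(\ref{eq:depoisson}), (\ref{eq:isoJ}), and Lemma~\ref{lem:ball},
\[
q_N(E_N,\delta_N)\ge(1-o(1))\,aP_*\qquad\text{and}\qquad q_N(E_*,\delta_N)\le(1+o(1))\,aP_*.
\]
\end{itemize}
This proves (i).
For (ii), take $A=2/\omega$.
At $N\delta^n=A\log N$ we are in the third case, so $q_N(E_*,\delta)\to0$ there, and hence also uniformly for all larger $\delta$.
For smaller $\delta$ we use (i).
\end{proof}

The next example shows that Theorem~\ref{thm:iso} has to be asymptotic, and that (i) needs some upper bound on $\delta$.

\begin{example}\label{ex:fail}
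Let $r_*$ be the radius of $E_*$, and let $2^{-1/n}r_*<\delta<r_*$.
A $\delta$-ball covers less than half of $\partial E_*$, so $q_2(E_*,\delta)=1$.
If $E$ consists of two disjoint balls of volume $1/2$, then $q_2(E,\delta)<1$.

Next, for fixed $E$ of volume one and fixed $\delta$, we have $q_N(E,\delta)^{1/N}\to1-m(E)$, where $m(E)=\min_{p\in\overline E}|E\cap\bfB(p,\delta)|$.
One bound comes from a minimizing point, and the other from a union bound over a fine net.
Let $E$ be a spherical shell of volume one, and let $\delta$ be less than half its thickness.
The minimum is attained on the outer sphere, whose radius exceeds $r_*$.
So $m(E)>m(E_*)$, and $q_N(E,\delta)/q_N(E_*,\delta)\to0$ exponentially fast.
\end{example}

\subsection{Perimeter and the multiscale flat norm as limits}

We now identify the $\Gamma$-limit of the covering exponent.

\begin{theorem}\label{thm:gamma}
Assume the critical scaling, and let $E\subset\bbR^n$ be bounded and measurable.
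If $E_t$ are bounded open sets with $|E_t\Delta E|\to0$, then
\[
\liminf_{t\to\infty}J(E_t)\ \ge\ \alpha\Per(E)+\beta|E|.
\]
For a suitable choice of the sets $E_t$, $J(E_t)$ converges to the right-hand side.
\end{theorem}

\begin{proof}
For the inequality, we may pass to a sequence along which $J(E_t)$ converges to a finite lower limit.
Fix $\eta$ so small that $\lambda=e^{-\eta L}/\delta\to\infty$, and let $r=K\delta$ with $K$ from Theorem~\ref{thm:main}.
We claim that $|E_t^r\Delta E|\to0$.

Apply Definition~\ref{def:coarse} to $E_t/\delta$ and scale back.
By Lemma~\ref{lem:crude}, $\#\clX\le Ce^{\omega L/2}\le C(L/\delta)^{n-1}$.
So the points within $r$ of an exceptional point form a set of volume at most $CL^{n-1}\delta\to0$.
Every other point $z\in E_t^r$ is within $r$ of a point of $\overline{E_t}$ that is not exceptional.
Hence $|E_t\cap\bfB(z,r+\delta)|\ge\omega\delta^n/4$.
If $\varphi_t$ is the indicator of $\bfB_{r+\delta}$ divided by its volume, this says that $1_{E_t^r}\le4(K+1)^n\,1_{E_t}*\varphi_t$ outside a set of vanishing volume.
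Since $1_{E_t}*\varphi_t\to1_E$ in $L^1$, we get $|E_t^r\setminus E|\to0$.
The claim follows because $E_t\subset E_t^r$.

Let $\Sigma_t$ be a minimizer for $\srF_\lambda(\partial E_t^r)$.
By Theorem~\ref{thm:main},
\[
J(E_t)\ge(1-\eta)\big(a\Per(\Sigma_t)+a\lambda|\Sigma_t\Delta E_t^r|+b|E_t|\big).
\]
Since $\lambda\to\infty$, we have $|\Sigma_t\Delta E|\to0$.
Lower semicontinuity of the perimeter, followed by $\eta\to0$, gives the inequality.

If $\Per(E)<\infty$, approximate $E$ in $L^1$ and in perimeter by smooth bounded open sets, apply~(\ref{eq:penrose}) to each of them, and pass to a slowly varying diagonal family.
If $\Per(E)=\infty$, any approximating family will do.
\end{proof}

\begin{remark}
Take $E_t=E$ and use~(\ref{eq:depoisson}).
For every nonempty bounded open set $E$, in the critical scaling with $t=N/|E|$, we obtain
\[
\limsup_{N\to\infty}\big(1-q_N(E,\delta)\big)\le\exp\big(-\alpha\Per(E)-\beta|E|\big).
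\]
\end{remark}

Finally, suppose that we are given a rough set $E$ and may sample from another region $F$ instead.
We would like $F$ to be easy to cover, and we pay a price $\lambda$ per unit volume for deviating from $E$.
The part $b|F|$ of the covering exponent is present whatever the shape of $F$, so we subtract it.
This leads to the cost
\[
\Psi_t(F)=\frac{J(F)-b|F|}a+\lambda\,|F^{L\delta}\Delta E|,
\]
defined for bounded open sets $F$.
Note that $L\delta\to0$ in the critical scaling.

\begin{theorem}\label{thm:flat}
Assume the critical scaling.
Let $E\subset\bbR^n$ be bounded and measurable, and fix $\lambda>0$.
Then
\[
\inf_F\Psi_t(F)\to\srF_\lambda(\partial E).
\]
If $\Psi_t(F_t)-\inf_F\Psi_t(F)\to0$ along a sequence $t\to\infty$, then a subsequence of the sets $F_t^{L\delta}$ converges in $L^1$ to a flat norm minimizer for $\srF_\lambda(\partial E)$.
For $n=2$, the same statements hold with $F$ in place of $F^{L\delta}$ throughout.
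\end{theorem}

\begin{proof}
For fixed smooth $F$, (\ref{eq:penrose}) gives $\Psi_t(F)\to\Per(F)+\lambda|F\Delta E|$.
By smooth approximation, $\limsup\inf_F\Psi_t(F)\le\srF_\lambda(\partial E)$.

Now let $\Psi_t(F_t)$ be bounded above.
Theorem~\ref{thm:main} gives $J(F_t)\ge(1-o(1))b|F_t|$.
Hence $\Psi_t(F_t)\ge(\lambda-o(1))|F_t|-\lambda|E|$, so $|F_t|$ and then $J(F_t)$ are bounded.
Apply Theorem~\ref{thm:main} with $r=L\delta$, letting $\eta\to0$ slowly.
Since $e^{-\eta L}/\delta\to\infty$, we obtain sets $\Sigma_t$ with
\[
|\Sigma_t\Delta F_t^{L\delta}|\to0\qquad\text{and}\qquad\Per(\Sigma_t)\le\frac{J(F_t)-b|F_t|}a+o(1).
\]
Therefore $\srF_\lambda(\partial E)\le\Per(\Sigma_t)+\lambda|\Sigma_t\Delta E|\le\Psi_t(F_t)+o(1)$.
This proves the convergence of the infima.

If the sets $F_t$ are almost minimizers, then $\Sigma_t$ is a minimizing sequence for $\srF_\lambda(\partial E)$.
A subsequence converges in $L^1_{\rm loc}$ to a set $\Sigma$, which is a minimizer by lower semicontinuity.
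Comparing the limits of the energies shows that $\limsup|\Sigma_t\setminus\bfB_\varrho|\le|\Sigma\setminus\bfB_\varrho|$ whenever $E\subset\bfB_\varrho$.
So the convergence holds in $L^1$.

Let $n=2$.
The argument above applies to the cost with $|F\Delta E|$, once we show that $|F^{L\delta}\setminus F|\to0$ whenever $J(F)$ and $|F|$ stay bounded.
Call $p\in\overline F$ \emph{deficient} if $|\bfB(p,\delta)\setminus F|>\eps\delta^2$, where $\eps=L^{-2/3}$.
By~(\ref{eq:add}), a $3\delta$-separated set of deficient points has at most $e^{\pi L-L^{1/3}}J(F)\le C(L/\delta)^2e^{-L^{1/3}}$ elements.
So the points within $L\delta$ of a deficient point have total area at most $CL^4e^{-L^{1/3}}\to0$.

Let $Z$ be the rest of $F^{L\delta}$, let $z\in Z$, and let $p$ be a point of $\overline F$ nearest to $z$.
Then $p$ is not deficient.
If $|z-p|>\delta/2$, then $\bfB(p,\delta)$ would contain an open disk of radius $\delta/2$ that misses $F$, which is impossible for large $L$.
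Hence $\bfB(z,\delta/2)\subset\bfB(p,\delta)$, and $|\bfB(z,\delta/2)\setminus F|\le C\eps|\bfB(z,\delta/2)\cap F|$.
Covering $Z$ by such disks with bounded overlap gives $|Z\setminus F|\le C\eps|F|\to0$.
\end{proof}

\section{Discussion}

Several questions remain.
Theorem~\ref{thm:iso}(i) holds for $N\delta^n=O(\log N)$, and Example~\ref{ex:fail} shows that it fails for fixed small $\delta$.
Where does the ball stop being optimal?
The curvature of a sphere changes the volume seen from its boundary by an amount of order $\delta^{n+1}$.
We therefore expect that (i) holds as long as $N\delta^{n+1}\to0$, but we have not proved this.

Lemma~\ref{lem:half} is proved by compactness, so we obtain no explicit value for $L_0$.
A quantitative version of that lemma would be the main step towards a rate in Theorem~\ref{thm:main}.
We also do not know exactly which fixed open sets satisfy $J(E)\to\alpha\Per(E)+\beta|E|$.

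For $n\ge3$, Theorem~\ref{thm:flat} measures the distance to $E$ through a neighborhood of $F$.
Our proof needs this because at the critical radius the interior is covered with a large margin, so that $J$ does not rule out small pores in $F$.
What is the limit problem if the cost uses $|F\Delta E|$ instead?

Finally, one can replace the balls by translates of a symmetric convex body.
The rate of holes along a half-space then depends on its normal.
Is the easiest set to cover the Wulff shape of this rate, or can a corrugated boundary do better than a flat one?

\end{document}
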